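# A Short Regret Analysis for Real-Time Bidding with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit repeated second-price auctions in which an advertiser with budget $B$ and horizon $T$ sees a $d$-dimensional context before each bid. Flajolet and Jaillet showed that optimistic value estimates, divided by a multiplier found by stochastic bisection, achieve regret $\tilde O(d\sqrt T)$. We give a short, self-contained proof of their theorem for the same algorithm under the same assumptions. Weak duality splits the regret into an estimation loss and a pacing loss, and each is of order $\sqrt n$ over a stretch of $n$ rounds between two updates of the estimate. The optimal multiplier plays no role in the argument, and the only results we import are Hoeffding's bounds. The resulting bound is explicit and saves a factor $\sqrt d$ in the term that depends on the price distribution.

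## 1 Introduction

An advertiser who buys impressions on an ad exchange has two things to learn. One is the value of an impression as a function of its features. The other is how far to scale the bids so that the money lasts until the end of the campaign. The two tasks interact, because every revision of the value estimates changes the rate of spending, and because values and prices are seen only after a win. Flajolet and Jaillet [8] handle this interaction by revising the estimates rarely and restarting a bisection search for the scale after each revision. Our purpose is to give a brief account of why their algorithm works.

### 1.1 Problem statement and contributions

The triples $(x_t,v_t,p_t)$, $t=1,\dots,T$, are independent copies of a triple $(X,V,P)$ of unknown law, with $X\in\mathbb R^d$, $\|X\|_\infty\le1$, and $V,P\in[0,1]$. In round $t$, the advertiser sees the context $x_t$ and bids $b_t$. We write $w_t=\mathbb 1_{b_t\ge p_t}$ for the indicator of a win. The advertiser earns $v_tw_t$, pays $c_t=p_tw_t$, and observes $(v_t,p_t)$ only if $w_t=1$. Let $\tau^*$ be the first round in which the cumulative payment exceeds $B$, or $T+1$ if there is none. The regret is

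$$R_{B,T}=\mathrm{ER}_{\mathrm{OPT}}-\mathbb E\Big[\sum_{t<\tau^*}v_tw_t\Big],$$

where $\mathrm{ER}_{\mathrm{OPT}}$ is the best expected reward of a non-anticipating strategy that knows the law. For the analysis, the algorithm runs until round $T$ even if the budget is exhausted. The following hypotheses are taken from [8].

**Assumption 1.** *Given $X$, the value $V$ is independent of $P$ and has mean $X^\top\theta_*$, for an unknown $\theta_*$ with $\|\theta_*\|_\infty\le1$.*

**Assumption 2.** *(a) $P\ge r$ for a known $r>0$. (b) $\mathbb E[1/X^\top\theta_*]$ is finite. (c) Given $X$, the price $P$ has a density $f_X$ bounded by $\bar L$.*

Set $\beta=B/T$ and $C=\bar L\cdot\mathbb E[1/X^\top\theta_*]$. It is also assumed in [8] that $\beta$ is constant and that $f_X$ is continuous, but we need neither. Their algorithm has a parameter $A>0$, and their main result [8, Theorem 4] is

$$R_{B,T}=\tilde O\Big(d\cdot\frac{C}{r^2}\cdot f(A)\cdot\sqrt T\Big),\qquad f(A)=\frac1{\ln(1+A)}+\sqrt{1+A}.\tag{1}$$

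**Contributions** We prove (1) from scratch, with three simplifications.

First, the original proof compares the multiplier in use with the optimal multiplier for the current confidence set, and then compares the latter with the optimal multiplier for $\theta_*$ through a stochastic knapsack problem. We apply weak duality directly at the multiplier in use, so neither optimal multiplier is needed.

Second, we then need only two facts about the search, and both can be read off its update rule. They replace the induction and case analysis that locate the root in [8]. Since they concern points of a small grid, no Rademacher bounds are required.

Third, we bound the estimation loss between two updates with the inequality $\det(I_d+H)\ge1+\operatorname{tr}H$. This replaces both the elliptical potential lemma and the comparison between stale and current confidence widths.

### 1.2 Literature review

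We know of no analysis of this algorithm other than the original one [8]. We keep two of its ideas and reprove what we need of them: the search errs on the side of overbidding, and the expected payment is Lipschitz in the multiplier.

Evaluating the dual function at the current multiplier is a standard step for algorithms that update the multiplier by online gradient methods. See Agrawal and Devanur [2], Balseiro and Gur [3], and especially Balseiro, Lu, and Mirrokni [4]. Chzhen et al. [6] combine such updates with optimistic estimates. Among recent works on bidding with unknown values, Vijayan et al. [11] treat the case without contexts and Hu et al. [10] treat first-price auctions. These papers study other algorithms, so they do not yield (1). Our Lemma 1 adapts the duality step, and our observation is that it suits the bisection search as well.

On the estimation side, the ellipsoids and the determinant-based update rule are due to Abbasi-Yadkori et al. [1]. Our Lemma 2 is a fixed-time version of their Gaussian mixture argument, which builds on de la Peña et al. [7]. Sums of frozen squared widths, as in our Lemma 3, are used as a switching criterion by Calandriello et al. [5] and by Zhou [12], who also records their relation to the determinant.

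**Organization** Section 2 contains the part of the analysis that holds for any multipliers. Section 3 treats the bisection search and states the theorem. Complete proofs are in the Appendix.

**Notations** We write $\mu_t=x_t^\top\theta_*\in[0,1]$, $(a)_+=\max(a,0)$, and $\|x\|_M=\sqrt{x^\top Mx}$. The first $t$ triples generate the $\sigma$-field $\mathcal F_t$. Unmarked sums run over $t=1,\dots,T$, and $\tilde O$ hides logarithms of $d$ and $T$. Note that $r\le1\le C$, since a density on $[0,1]$ forces $\bar L\ge1$. We take $T\ge3$. We also take $\beta\le1$, as a larger budget changes neither the benchmark nor the bids defined below.

We use two bounds of Hoeffding [9] for a random variable $Y\in[0,1]$. *Hoeffding's lemma* states that $\mathbb E[e^{a(Y-\mathbb EY)}]\le e^{a^2/8}$ for all real $a$. *Hoeffding's inequality* states that the average of $N$ independent copies of $Y$ differs from $\mathbb EY$ by more than $\Delta$ with probability at most $2e^{-2N\Delta^2}$.

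## 2 Arbitrary multipliers

In this section, the multiplier $\lambda_t\in[0,1/r]$ is any $\mathcal F_{t-1}$-measurable variable. The advertiser computes a value estimate $g_t\le1$ from the past and $x_t$, and bids

$$b_t=\min(1,g_t/\lambda_t),\qquad\text{so that}\qquad w_t=\mathbb 1_{g_t\ge\lambda_tp_t}.\tag{2}$$

Here the bid is read as $0$ if $g_t<0$, and as $1$ if $g_t\ge0$ and $\lambda_t=0$.

**Benchmark analysis** Let $\bar c_t=\mathbb E[c_t\mid\mathcal F_{t-1}]$. We define the *estimation loss* and the *pacing loss* of round $t$ by

$$e_t=\mathbb 1_{g_t<\mu_t}+w_t(g_t-\mu_t),\qquad \ell_t=\lambda_t(\beta-\bar c_t)+\frac1r(\bar c_t-\beta)_+.$$

We always have $e_t\le1$ and $\ell_t\le1/r$. By weak duality, these two losses control the regret.

**Lemma 1.** *Bids of the form (2) satisfy $R_{B,T}\le1+\sqrt T/r+\mathbb E\big[\sum(e_t+\ell_t)\big]$.*

**Specification of the algorithm** The estimates of [8] come from ridge regression on the auctions won:

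$$M_t=I_d+\sum_{s<t}w_sx_sx_s^\top,\qquad\hat\theta_t=M_t^{-1}\sum_{s<t}w_sv_sx_s,\qquad\mathcal C_t=\{\theta:\|\theta-\hat\theta_t\|_{M_t}\le\delta_T\},$$

with $\delta_T=2\sqrt{d\ln((1+dT)T)}$. The rounds $1,\dots,T$ are divided into *master phases*. The first begins in round $1$. If one begins in round $s$, the next begins in the first round $t$ with $\det M_t\ge(1+A)\det M_s$. Throughout the master phase that begins in round $s$, the estimate is

$$g_t=g(x_t),\qquad\text{where}\qquad g(x)=\min\Big(1,\max_{\theta\in\mathcal C_s}x^\top\theta\Big).$$

For $t\le T$, the inequality of arithmetic and geometric means gives $\det M_t\le(\operatorname{tr}M_t/d)^d\le T^d$. Hence the number of master phases is at most

$$m=1+\frac{d\ln T}{\ln(1+A)}.$$

**Regret analysis** The ellipsoids contain $\theta_*$ with high probability.

**Lemma 2.** *With probability at least $1-1/T$, we have $\theta_*\in\mathcal C_t$ for all $t\le T$.*

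Within a master phase the determinant grows by a bounded factor, so the confidence widths of the auctions won cannot add up to much.

**Lemma 3.** *Over a master phase of $n$ rounds whose ellipsoid contains $\theta_*$, the estimation losses sum to at most $1+2\delta_T\sqrt{An}$.*

## 3 Multipliers found by bisection

We now turn to the multipliers of [8], first within one master phase and then over the whole horizon.

### 3.1 A single master phase

**Specification of the algorithm** Every master phase starts a new search, which runs in *phases* $k=0,1,\dots$ until the master phase ends. Set

$$h_k=\frac2r\cdot2^{-k},\qquad N_k=\lceil3\cdot4^k\ln^2T\rceil,\qquad\Delta_k=3\sqrt{2\ln(2T)/N_k}.$$

Phase $k$ lasts $N_k$ rounds and uses $\lambda_t=\underline\lambda_k$, starting from $\underline\lambda_0=0$. When it is complete, the advertiser estimates the expected payment $\phi(\lambda)=\mathbb E[P\cdot\mathbb 1_{g(X)\ge\lambda P}]$, in which $g$ is held fixed, by

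$$\hat\phi_k(\lambda)=\frac1{N_k}\sum_{t\text{ in phase }k}p_t\cdot\mathbb 1_{g(x_t)\ge\lambda p_t}.$$

For $\lambda\ge\underline\lambda_k$, this involves only auctions that were won. Call $\lambda$ *flagged* if $\hat\phi_k(\lambda)>\beta+\Delta_k$. The following is Algorithm 1 of [8], written in terms of the left end of its interval $[\underline\lambda_k,\underline\lambda_k+h_k]$.

> **Update at the end of phase $k$.**
> 1. Set $\gamma=\underline\lambda_k$. While $\gamma+h_k$ is flagged, increase $\gamma$ by $h_k$.
> 2. Set $\underline\lambda_{k+1}=\gamma+h_k/2$ if this point is flagged, and $\underline\lambda_{k+1}=\gamma$ otherwise.

Two facts are visible in this rule.

- **(F1)** Either $\underline\lambda_{k+1}=\underline\lambda_k$, or $\underline\lambda_{k+1}$ is flagged.
- **(F2)** The point $\underline\lambda_{k+1}+h_{k+1}$ is not flagged.

Since $\hat\phi_k$ vanishes beyond $1/r$, the loop terminates and all multipliers lie in $[0,1/r]$. Thus $\underline\lambda_{k+1}$ and $\underline\lambda_{k+1}+h_{k+1}$ both belong to the grid $G_k$ of multiples of $h_{k+1}$ in $[0,2/r]$.

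**Regret analysis** Fact (F1) rules out underspending at a positive multiplier, and (F2) limits overspending. These are the two terms of $\ell_t$.

**Lemma 4.** *With probability at least $1-1/T$, over every master phase whose ellipsoid contains $\theta_*$, the pacing losses sum to at most $84\,(C/r^2)\sqrt n\,\ln T$, where $n$ is the length of the master phase.*

### 3.2 The whole horizon

By Lemmas 3 and 4, each master phase costs at most a fixed multiple of the square root of its length. Summing with the Cauchy–Schwarz inequality gives the main result.

**Theorem 1.** *Under Assumptions 1 and 2, for every $A>0$, the algorithm of [8] satisfies*

$$R_{B,T}\le\Big(2\delta_T\sqrt A+100\,\frac C{r^2}\ln T\Big)\sqrt{mT}.\tag{3}$$

*In particular, (1) holds.*

For fixed $A$, the bound (3) is $\tilde O\big((d+\sqrt d\cdot C/r^2)\sqrt T\big)$, whereas (1) multiplies $C/r^2$ by $d$.

## 4 Concluding remark

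The bisection search enters only through Lemma 4, as do conditions (b) and (c) of Assumption 2. A reader who wants only *some* algorithm with regret $\tilde O(d\sqrt T)$ can dispense with all of them by using gradient updates as in [3, 4, 6].

Take $\lambda_1=0$ and $\eta=1/(r\sqrt T)$, and let $\lambda_{t+1}$ be the projection of $\lambda_t-\eta(\beta-c_t)$ onto $[0,1/r]$. The last bracket in (4) below equals $\max_{\lambda\in[0,1/r]}\sum(\lambda_t-\lambda)(\beta-c_t)$. It is at most $\sqrt T/r$, as one sees by summing the usual inequality [13]

$$2\eta(\lambda_t-\lambda)(\beta-c_t)\le(\lambda_t-\lambda)^2-(\lambda_{t+1}-\lambda)^2+\eta^2.$$

Lemmas 2 and 3 with $A=1$ then give regret $\tilde O((d+1/r)\sqrt T)$. From this point of view, Lemma 4 says that the bisection search is another way to achieve low regret in the same one-dimensional problem.

# Appendix

## A Proof of Lemma 1

Take any non-anticipating strategy, and let $y_t$ indicate that it wins round $t$ and that $t$ precedes its stopping time $\tau^*$. Then $\sum p_ty_t\le B$. The variable $y_t$ is determined by the past, $x_t$, $p_t$, and any internal randomization, so $\mathbb E[v_ty_t]=\mathbb E[\mu_ty_t]$ by Assumption 1. For every $\lambda\ge0$, we have $\sum\mu_ty_t\le\lambda B+\sum(\mu_t-\lambda p_t)_+$, and therefore

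$$\mathrm{ER}_{\mathrm{OPT}}/T\le\lambda\beta+\mathbb E[(X^\top\theta_*-\lambda P)_+].$$

We return to the bids (2). Since $\lambda_t$ is independent of $(x_t,p_t)$, we may take $\lambda=\lambda_t$ and sum over $t$:

$$\mathrm{ER}_{\mathrm{OPT}}\le\mathbb E\Big[\sum\big(\lambda_t\beta+(\mu_t-\lambda_tp_t)_+\big)\Big].$$

By $\mu_t\le1$ and (2),

$$(\mu_t-\lambda_tp_t)_+\le\mathbb 1_{g_t<\mu_t}+(g_t-\lambda_tp_t)_+=e_t+\mu_tw_t-\lambda_tc_t.$$

The reward over all $T$ rounds has expectation $\mathbb E[\sum\mu_tw_t]$, but rounds from $\tau^*$ on do not count. Round $\tau^*$ earns at most $1$. Each later round earns at most $w_t\le c_t/r$, and together these later rounds cost at most $(\sum c_t-B)_+$. Hence

$$R_{B,T}\le1+\mathbb E\Big[\sum e_t\Big]+\mathbb E\Big[\sum\lambda_t(\beta-c_t)+\frac1r\Big(\sum c_t-B\Big)_+\Big].\tag{4}$$

Finally, $\mathbb E[\lambda_tc_t]=\mathbb E[\lambda_t\bar c_t]$ and $(\sum c_t-B)_+\le\sum(\bar c_t-\beta)_++|\sum(c_t-\bar c_t)|$. The martingale differences $c_t-\bar c_t$ are orthogonal and bounded by $1$, so $\mathbb E|\sum(c_t-\bar c_t)|\le\sqrt T$. $\square$

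## B Proof of Lemma 2

Fix $t\le T$ and let $S_t=\sum_{s<t}w_s(v_s-\mu_s)x_s$. Given $\mathcal F_{s-1}$, $x_s$, and $p_s$, the indicator $w_s$ is fixed and $v_s\in[0,1]$ has mean $\mu_s$. Applying Hoeffding's lemma round by round, with $a=2w_su^\top x_s$, gives

$$\mathbb E\Big[\exp\Big(2u^\top S_t-\tfrac12u^\top(M_t-I_d)u\Big)\Big]\le1\qquad\text{for all }u\in\mathbb R^d.$$

Integrate against the standard Gaussian density in $u$ and complete the square:

$$\mathbb E\Big[(\det M_t)^{-1/2}\exp\big(2\|S_t\|_{M_t^{-1}}^2\big)\Big]\le1.$$

Since $\det M_t\le T^d$, Markov's inequality shows that $\|S_t\|_{M_t^{-1}}\le\frac32\sqrt{d\ln T}$ except with probability $T^{d/2-9d/2}\le T^{-2}$. When this bound holds, the identity $\hat\theta_t-\theta_*=M_t^{-1}(S_t-\theta_*)$ and $M_t\succeq I_d$ give

$$\|\hat\theta_t-\theta_*\|_{M_t}\le\|S_t\|_{M_t^{-1}}+\sqrt d\le\tfrac52\sqrt{d\ln T}\le\delta_T.$$

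A union bound over $t$ finishes the proof. $\square$

## C Proof of Lemma 3

Let $s$ and $z$ be the first and last rounds of the master phase, and let $H=M_s^{-1/2}(M_z-M_s)M_s^{-1/2}$. Since the eigenvalues of $H$ are nonnegative and no new master phase has begun by round $z$,

$$1+\sum_{t=s}^{z-1}w_t\|x_t\|_{M_s^{-1}}^2=1+\operatorname{tr}H\le\det(I_d+H)=\frac{\det M_z}{\det M_s}<1+A.$$

Because $\theta_*\in\mathcal C_s$, we have $0\le g_t-\mu_t\le2\delta_T\|x_t\|_{M_s^{-1}}$, and so $e_t\le2\delta_Tw_t\|x_t\|_{M_s^{-1}}$. The Cauchy–Schwarz inequality gives $\sum_{t=s}^{z-1}e_t\le2\delta_T\sqrt{An}$. The last round adds $e_z\le1$. $\square$

## D Proof of Lemma 4

*Concentration.* Fix $s\le T$ and condition on $\mathcal F_{s-1}$. This determines whether a phase begins in round $s$ and, if so, its index $k$ and its function $g$. Suppose one does, with $s+N_k-1\le T$. Define $\hat\phi_k$ from this $g$ and the $N_k$ rounds starting at $s$, whether or not the phase is later interrupted. By Hoeffding's inequality, each $\lambda$ satisfies

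$$|\hat\phi_k(\lambda)-\phi(\lambda)|\le\Delta_k\tag{5}$$

except with probability $2(2T)^{-36}$. There are $T$ choices of $s$, and $|G_k|=2^{k+1}+1\le N_k\le T$. So, with probability at least $1-1/T$, the bound (5) holds on $G_k$ for every completed phase of every master phase.

Assume this event, and fix a master phase whose ellipsoid contains $\theta_*$. In its phase $k$, we have $\bar c_t=\phi(\underline\lambda_k)$.

*Underspending.* By (F1), a nonzero $\underline\lambda_k$ was flagged when the search moved to it, so $\phi(\underline\lambda_k)>\beta$ by (5). Hence $\lambda_t(\beta-\bar c_t)\le0$ in every round.

*Overspending.* Given $X$, the variable $1/P$ has density $f_X(1/u)/u^2\le\bar L$ on $[1,\infty)$. Also $g(X)\ge X^\top\theta_*>0$ almost surely. Thus, for $\lambda,h\ge0$,

$$\phi(\lambda)-\phi(\lambda+h)\le\mathbb P\Big[\frac\lambda{g(X)}\le\frac1P<\frac{\lambda+h}{g(X)}\Big]\le\mathbb E\Big[\frac{\bar Lh}{g(X)}\Big]\le Ch.$$

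For $k\ge1$, (F2) and (5) give $\phi(\underline\lambda_k+h_k)\le\beta+2\Delta_{k-1}$. Moreover $\Delta_{k-1}\le6\cdot2^{-k}$, because $2\ln(2T)\le3\ln^2T$ for $T\ge3$. Therefore

$$\phi(\underline\lambda_k)-\beta\le2\Delta_{k-1}+Ch_k\le14\,(C/r)\,2^{-k}.$$

The final bound also holds for $k=0$, since $\phi\le1$. So $\ell_t\le14\,(C/r^2)\,2^{-k}$ throughout phase $k$.

*Summation.* If the $j$-th round of the master phase lies in phase $k$, then $j\le N_0+\dots+N_k\le9\cdot4^k\ln^2T$. Its pacing loss is thus at most $42\,(C/r^2)\ln T/\sqrt j$. We conclude with $\sum_{j\le n}1/\sqrt j\le2\sqrt n$. $\square$

## E Proof of Theorem 1

There are at most $m$ master phases and their lengths $n_q$ sum to $T$, so $\sum_q\sqrt{n_q}\le\sqrt{mT}$. On the events of Lemmas 2 and 4, the bounds of Lemmas 3 and 4 apply to every master phase and give

$$\sum(e_t+\ell_t)\le\Big(1+2\delta_T\sqrt A+84\,\frac C{r^2}\ln T\Big)\sqrt{mT}.$$

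One of these events fails with probability at most $2/T$, and the sum never exceeds $2T/r$. Lemma 1 then yields

$$R_{B,T}\le1+\frac{\sqrt T+4}r+\Big(1+2\delta_T\sqrt A+84\,\frac C{r^2}\ln T\Big)\sqrt{mT},$$

which implies (3) because $C$, $1/r$, $m$, and $\ln T$ are all at least $1$.

It remains to deduce (1). Since $A/\ln(1+A)\le1+A$, we have $Am\le2(1+A)\,d\ln T$, so $\delta_T\sqrt{Am}=\tilde O(d\sqrt{1+A})$. Also $\sqrt m\le m\le d\,f(A)\ln T$. As $C/r^2\ge1$, both terms of (3) are $\tilde O\big(d\cdot(C/r^2)\cdot f(A)\cdot\sqrt T\big)$. $\square$
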